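# ON THE RATE OF CONVERGENCE OF THE LIMITED MEMORY BFGS METHOD IN TWO VARIABLES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We analyze the L-BFGS method in its usual form, in which the initial matrix is rescaled at every iteration and a Wolfe line search, with constants $10^{-4}$ and $0.9$, tries the unit steplength first. The method is generally regarded as only linearly convergent. We show that for functions of two variables its rate depends on the memory $m$ modulo 4. Suppose that $m\equiv 3 \pmod 4$ and that the condition number at the solution is below an explicit threshold, which grows exponentially with $m$. Then on uniformly convex problems the method converges R-superlinearly from every starting point, and the error is $O(e^{-bk^2})$ if the Hessian is Hölder continuous. We then give lower bounds on a family of quadratics that includes every condition number greater than one. For $m=3$ the order $k^2$ cannot be improved. For even $m\ge 4$ the error is $e^{-\Theta(k\log k)}$ on an open set of starting points. For every $m\not\equiv 3\pmod 4$ the worst-case relative error after $k$ steps is at least $k^{-O(k)}$.

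*Key words:* limited memory methods, quasi-Newton methods, scaling, superlinear convergence, lower bounds.

*Abbreviated title:* L-BFGS in two variables.

## 1. Introduction.

We are concerned with the speed at which the limited memory BFGS method (L-BFGS) solves the problem

$$\min f(x), \tag{1.1}$$

where $f$ is a smooth function with gradient $g$ and Hessian $G$. The method was proposed by Nocedal (1980), and the version in general use is that of Liu and Nocedal (1989). It accepts the unit steplength whenever the Wolfe conditions allow it, and it rescales the initial matrix at every iteration by a rule that they call M3. Liu and Nocedal prove R-linear convergence on uniformly convex problems, and remark that no better rate is to be expected. Later work takes the same view, even when the number $m$ of stored corrections exceeds the number of variables. Thus Berahas, Curtis and Zhou (2022) and Gao, Mokhtari and Koppel (2023) obtain superlinear convergence by changing the corrections that are stored.

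This paper shows that in two variables the unmodified method can do much better, and that whether it does depends on the residue of $m$ modulo 4. Let $\kappa$ be the condition number of the Hessian at the solution, and let $m\equiv3 \pmod 4$. We prove that every run converging to the solution does so R-superlinearly if $\kappa\le (3/2)^{m-1}$. For $m=3,7,11,15$ it suffices that $\kappa\le 2.7,\ 23,\ 290,\ 2600$, respectively. On such a quadratic, $O(\sqrt{\log(1/\epsilon)})$ iterations reduce the error by the factor $\epsilon$ from any starting point. For every other $m$, however large, and every $\kappa>1$, we give a quadratic on which the worst case is $\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))$ iterations. In particular, on some problems three corrections are better than five or forty by a factor that is unbounded as $\epsilon\to0$.

The reason is as follows. When the method is working well, the unit steps $s_k$ and $s_{k-2}$ are nearly conjugate. In the plane, the oldest and newest stored steps are then nearly conjugate if $m\equiv 3\pmod 4$. When they are exactly conjugate, M3 is precisely the scaling for which the first of the $m$ updates produces the inverse Hessian. A better matrix gives better conjugacy, which gives a better scaling, and so on.

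The closest earlier work is that of Powell (1986), who reduced the BFGS and DFP methods with unit steplengths, on quadratics of two variables, to scalar recurrences. We follow his approach. The method of Barzilai and Borwein (1988), one form of which is the case $m=0$, is R-superlinearly convergent on quadratics of two variables; see Li, Jiang and Hong (2026) for a negative result in higher dimensions. Nocedal and Yuan (1993) showed that repeated scaling can prevent the full BFGS method from converging superlinearly with unit steps, whereas here scaling is the cause of the fast rate. Our results do not rest on the quadratic termination of L-BFGS, which assumes exact line searches; see Kolda, O'Leary and Nazareth (1998).

In §2 we state the algorithm and derive the recurrences. Superlinear convergence is established in §3, and the lower bounds in §4.

## 2. Preliminaries

From now on $f:\mathbf R^2\to\mathbf R$. We write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The BFGS update of a matrix $H$ with a pair $(s,y)$ is

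$$V^THV+\frac{ss^T}{y^Ts},\qquad V=I-\frac{ys^T}{y^Ts}. \tag{2.1}$$

**Algorithm 2.1** (L-BFGS method with scaling M3)

(1) Let $x_0$, $m\ge1$ and a symmetric positive definite matrix $H_0$ be given, and set $k=0$.

(2) Stop if $g_k=0$. Otherwise let $d_k=-H_kg_k$ and $x_{k+1}=x_k+\alpha_kd_k$, where

$$f(x_{k+1})\le f(x_k)+10^{-4}\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le 0.9\,|g_k^Td_k|. \tag{2.2}$$

Take $\alpha_k=1$ if this value satisfies (2.2).

(3) Let $\gamma_k=y_k^Ts_k/\|y_k\|^2$. Obtain $H_{k+1}$ by updating $\gamma_kI$ with the last $\min\{k+1,m\}$ pairs, oldest first.

(4) Increase $k$ by one and return to (2).

The constants in (2.2) are those used by Liu and Nocedal. We make no assumption on which acceptable steplength is returned when the unit step is rejected. If the algorithm stops, we regard $\{x_k\}$ as constant from then on.

Let $x_*$ be a minimizer at which $A=G(x_*)$ is positive definite. After a rotation $A=\mathrm{diag}(\mu,L)$, with $\kappa=L/\mu\ge1$. We use the variables

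$$z_k=A^{1/2}(x_k-x_*),\quad \tilde s_k=A^{1/2}s_k,\quad \tilde y_k=A^{-1/2}y_k,\quad \tilde H_k=A^{1/2}H_kA^{1/2},$$

in which (2.1) keeps its form and the initial matrix is $\gamma_kA$. Define

$$u(\phi)=(\cos\phi,\sin\phi)^T,\qquad \lambda(\phi)=u(\phi)^TAu(\phi)=\mu\cos^2\phi+L\sin^2\phi .$$

Let $\phi_k$ be the angle of $\tilde s_k$; all angles are taken modulo $\pi$. We put $u_k=u(\phi_k)$, $v_k=u(\phi_k+\pi/2)$, and

$$\theta_k=\phi_k-\phi_{k-1},\qquad c_k=|\cos\theta_k|,\qquad w_k=c_kc_{k-1},\qquad p_k=|u_k^Tu_{k-2}|.$$

Thus $p_k=0$ means that $s_k$ and $s_{k-2}$ are conjugate. For $k\ge1$ let $h=\min\{k,m\}$ be the number of pairs used in $H_k$, and define

$$W_k=\prod_{j=k-h+1}^{k-1}c_j^2,\qquad \ell_k=\frac{\lambda(\phi_{k-h}+\pi/2)}{\lambda(\phi_{k-1})},\qquad C_k=W_k(1-\ell_k),\qquad D_k=1-C_k. \tag{2.3}$$

Since $0\le W_k\le1$ and $1/\kappa\le\ell_k\le\kappa$, we have

$$1/\kappa\le D_k\le\kappa,\qquad D_k\ge1-W_k,\qquad |C_k|\le(\kappa-1)W_k. \tag{2.4}$$

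**Lemma 2.1** *Let $f$ be quadratic, $k\ge1$ and $z_k\ne0$.*

*(i) $\tilde H_k=I-C_kv_{k-1}v_{k-1}^T$.*

*(ii) The steplength that minimizes $f$ along $d_k$ is*

$$t_k=c_k^2+(1-c_k^2)/D_k . \tag{2.5}$$

*The unit step is accepted if $1/1.9\le t_k\le10$, and in particular if $|C_k|\le0.9$.*

*(iii) If $k\ge2$ and $\alpha_{k-1}=1$, then $z_k$ is parallel to $v_{k-2}$, the vector $u_k$ is parallel to $\sin\theta_{k-1}\,u_{k-1}+D_k\cos\theta_{k-1}\,v_{k-1}$, and*

$$w_k\le 1/(1+D_k),\qquad p_k=|C_k|\,w_k. \tag{2.6}$$

*If also $\alpha_k=1$, then*

$$\|z_{k+1}\|=|C_k|\,c_{k-1}\|z_k\|. \tag{2.7}$$

**Proof:** In the new variables the gradient is $z$, so that $\tilde y_j=\tilde s_j$ and $\gamma_{k-1}=1/\lambda(\phi_{k-1})$. The update with pair $j$ replaces $I-\tilde H$ by $v_jv_j^T(I-\tilde H)v_jv_j^T$. Applying this $h$ times to $I-\gamma_{k-1}A$ gives (i).

The exact steplength is $u_k^T\tilde H_k^{-1}u_k$, which is (2.5). For $\alpha_k=1$ the conditions (2.2) read $1-1/(2t_k)\ge10^{-4}$ and $|1-1/t_k|\le0.9$. As $t_k$ lies between $1$ and $1/D_k$, we obtain (ii).

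A unit step gives $z_{k+1}=C_kv_{k-1}v_{k-1}^Tz_k$, which yields the direction of $z_k$ and (2.7). Write $S=\sin\theta_{k-1}$, $c=\cos\theta_{k-1}$ and $R=(S^2+D_k^2c^2)^{1/2}$. In the basis $u_{k-1},v_{k-1}$ we have, up to sign,

$$u_{k-2}=(c,-S),\qquad v_{k-2}=(S,c),\qquad u_k=(S,D_kc)/R .$$

Hence $w_k=|Sc|/R$ and $p_k=|1-D_k|\,|Sc|/R$. Finally $R\ge(1+D_k)|Sc|$ by the Cauchy-Schwarz inequality. □

In the full BFGS method the product $W_k$ acquires a new factor at every iteration. With limited memory it has only $m-1$ factors, and we turn to the other factor of $C_k$. It is governed by the quantity

$$\chi_k=|u_{k-1}^Tu_{k-h}|,$$

which measures the lack of conjugacy between the newest and oldest stored steps.

**Lemma 2.2** *For any directions $u_j$,*

$$\frac{|C_k|}{1+D_k}\le\frac{\kappa-1}{2\sqrt\kappa}\left(\frac{W_k}{2-W_k}\right)^{1/2}\chi_k. \tag{2.8}$$

*If $m\equiv3\pmod4$ and $k\ge m$, then*

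$$\chi_k\le p_{k-1}+p_{k-3}+\cdots+p_{k-m+2}. \tag{2.9}$$

**Proof:** For any two angles,

$$\lambda(\psi)-\lambda(\psi')=(L-\mu)\sin(\psi-\psi')\sin(\psi+\psi'),$$

and the Cauchy-Schwarz inequality gives $\lambda(\psi)\lambda(\psi')\ge\mu L\sin^2(\psi+\psi')$. Therefore $|1-\ell_k|/\sqrt{\ell_k}\le\chi_k(\kappa-1)/\sqrt\kappa$. Together with

$$1+D_k=(2-W_k)+W_k\ell_k\ge2\sqrt{(2-W_k)W_k\ell_k}$$

this proves (2.8).

If $m\equiv3\pmod 4$ then $(m-1)/2$ is odd, and so, modulo $\pi$,

$$\phi_{k-1}-\phi_{k-m}-\frac\pi2=\sum_{j=k-1,k-3,\dots,k-m+2}\Big(\phi_j-\phi_{j-2}-\frac\pi2\Big). \tag{2.10}$$

The absolute sine of the left side is $\chi_k$, and that of the $j$-th term is $p_j$. Since $|\sin|$ is subadditive, (2.9) follows. □

## 3. Superlinear Convergence

For $m\ge3$ the increasing convex function $F(W)=(2-W)^{1-m}$ has two fixed points in $[0,1]$, namely $1$ and a number $\omega\in(0,1)$. Its iterates converge to $\omega$ from any point of $[0,1)$.

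**Assumptions 3.1**

(1) The iterates converge to a point $x_*$ with $g(x_*)=0$. The function $f$ is twice continuously differentiable near $x_*$, and $A=G(x_*)$ is positive definite.

(2) The memory satisfies $m\equiv3\pmod4$.

(3) The condition number of $A$ satisfies

$$\kappa-1<0.9\cdot1.9^{\,m-2},\qquad q:=\frac{(m-1)(\kappa-1)}{4\sqrt\kappa}\left(\frac{\omega}{2-\omega}\right)^{1/2}<1. \tag{3.1}$$

By the convergence theorem in §7 of Liu and Nocedal (1989), part (1) holds whenever $f$ is twice continuously differentiable, the set $\{x:f(x)\le f(x_0)\}$ is convex, and the eigenvalues of $G$ on this set lie between two positive constants.

Direct evaluation shows that (3.1) holds for the four pairs of values listed in §1. It also holds whenever $\kappa\le(3/2)^{m-1}$. Indeed, let $\overline W=1.9^{\,2-m}$ and $r=(m-1)/2$. Then $(\kappa-1)\overline W\le0.66$. Moreover $F(\overline W)\le\overline W$, so that $\omega\le\overline W$, and hence $q\le0.57\,r\,(15/19)^r<0.89$. Thus every $\kappa$ is covered by a memory of order $\log\kappa$.

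**Theorem 3.1** *Let $f$ be a function of two variables, and let Algorithm 2.1 generate a sequence for which Assumptions 3.1 hold.*

*(a) The convergence is R-superlinear, that is, $\|x_k-x_*\|^{1/k}\to0$.*

*(b) If $G$ is Hölder continuous at $x_*$, then $\|x_k-x_*\|=O(e^{-bk^2})$ for some $b>0$.*

*(c) If $f$ is quadratic, there are constants $K$ and $\sigma<1$, depending only on $m$ and $\kappa$, such that $\|z_{k+1}\|\le K\sigma^k\|z_k\|$ for all $k$.*

**Proof:** Let $\eta(t)$ be the maximum of $\|A^{-1/2}G(x)A^{-1/2}-I\|$ over $\|A^{1/2}(x-x_*)\|\le t$. Consider an index $k_0\ge m$ and a number $\varepsilon\ge0$ such that

$$\eta(\|z_j\|)\le\tfrac12\quad(j\ge k_0-m),\qquad \eta(2\kappa\|z_{k_0-m}\|)\le\varepsilon^2. \tag{3.2}$$

The first condition gives $\|z_j\|^2/4\le f(x_j)-f(x_*)\le\|z_j\|^2$. Since $f$ decreases,

$$\|z_j\|\le2\|z_i\|\qquad(j\ge i\ge k_0-m). \tag{3.3}$$

We call iteration $j$ *exceptional* if $\|z_{j+1}\|\le\varepsilon\|z_j\|$. We will show that if $\varepsilon$ is small, and none of the iterations $k_0,\dots,k-1$ is exceptional, then

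$$\|z_{k+1}\|\le K(\sigma^{k-k_0}+\varepsilon)\|z_k\|. \tag{3.4}$$

In Steps 1–4 we consider only such a stretch of iterations. All constants in these steps, including the bound on $\varepsilon$ and the lengths of the initial phases, depend only on $m$ and $\kappa$.

*Step 1. The perturbed recurrences.* By (3.2) and (3.3),

$$\|\tilde y_j-\tilde s_j\|\le\varepsilon^2\|\tilde s_j\|,\qquad \|A^{-1/2}g_j-z_j\|\le\varepsilon^2\|z_j\|\qquad (j\ge k_0-m).$$

The matrix $\tilde H_k$ is a smooth function of the $m$ normalized pairs $(\tilde s_j,\tilde y_j)/\|\tilde s_j\|$ near the compact set on which $\tilde y_j=\tilde s_j$. Hence, with $C_k$ still defined by (2.3),

$$\tilde H_k=I-C_kv_{k-1}v_{k-1}^T+O(\varepsilon^2).$$

The unit step therefore leads to the point

$$C_kv_{k-1}v_{k-1}^Tz_k+O(\varepsilon^2\|z_k\|), \tag{3.5}$$

whose norm is at most $\kappa\|z_k\|$, so that it lies in the ball covered by (3.2). Since $|g_k^Td_k|$ is of order $\|z_k\|^2$, the two tests (2.2) for this step, divided by $|g_k^Td_k|$, differ from those in Lemma 2.1 by $O(\varepsilon^2)$. With $t_k$ defined by (2.5), each iteration is thus of one of three types:

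- *unit*: $\alpha_k=1$;
- *long*: $t_k\le1/1.9+O(\varepsilon)$, which implies $c_k^2\le1/1.9+O(\varepsilon)$;
- *short*: $t_k\ge10-O(\varepsilon)$, which implies $1-c_k^2\ge9D_k-O(\varepsilon)$.

If iteration $k-1$ is of unit type and is not exceptional, then by (3.5) the angle between $z_k$ and $v_{k-2}$ is $O(\varepsilon)$. The eigenvalues of $\tilde H_k$ are bounded above and away from zero, so the formula for $u_k$ in Lemma 2.1(iii) holds to within an angle $O(\varepsilon)$. Consequently

$$w_k\le\frac1{1+D_k}+O(\varepsilon),\qquad p_k\le\frac{|C_k|}{1+D_k}+O(\varepsilon). \tag{3.6}$$

*Step 2. Short iterations cease.* Since $m\ge3$, (2.4) gives $D_{k+1}\ge1-w_k^2$. According as iteration $k-1$ is unit, long or short, this is at least

$$\frac{2D_k}{1+2D_k},\qquad \frac9{19},\qquad\text{or}\qquad 9D_{k-1},$$

up to $O(\varepsilon)$. As all $D_j\ge1/\kappa$, for small $\varepsilon$ we have

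$$D_{k+1}\ge\min\{0.4,\ 1.1D_k,\ 1.1D_{k-1}\}.$$

After a bounded number of iterations, therefore, $D_k\ge0.4$. Then $t_k\le2.5$, and no iteration is short.

*Step 3. Long iterations cease.* We claim that after a further bounded number of iterations

$$W_k\le1.9^{\,2-m}+O(\varepsilon). \tag{3.7}$$

For $m=3$ we have $W_k=w_{k-1}^2$. Up to $O(\varepsilon)$ this is at most $1/1.9$ if iteration $k-2$ is long, and at most $1.4^{-2}<1/1.9$ if it is of unit type.

Now let $m\ge7$, and suppose that $D_j\ge d$ from some index on, where $d\le0.9$. Read the indices $k-m+1,\dots,k-1$ from left to right. If the current index $j$ is long, we put it in a group by itself. If it is of unit type, we group it with $j+1$ and apply (3.6) to $w_{j+1}$. At most the last index is left over, and so

$$W_k\le(1+d)^{2-m}+O(\varepsilon).$$

Since $D_k\ge1-W_k$, the value $d=0.4$ leads to $d=0.8$, this leads to $d=0.9$, and this gives (3.7).

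By (3.7), (2.4) and the first inequality in (3.1), $|C_k|$ is now bounded by a constant less than $0.9$. Hence all later iterations are of unit type.

*Step 4. Contraction.* We now have $w_j\le1/(2-W_j)+O(\varepsilon)$ for every $j$. Since $W_k=w_{k-1}^2w_{k-3}^2\cdots w_{k-m+2}^2$,

$$W_k\le F\Big(\max_{k-m<j<k}W_j\Big)+O(\varepsilon).$$

Fix $\omega'>\omega$ so close to $\omega$ that the corresponding value $q'$ of $q$ is less than one. Starting from (3.7), we reach $W_k\le\omega'$ after a bounded number of iterations. The sum (2.9) has $(m-1)/2$ terms, so Lemma 2.2 and (3.6) then give

$$\frac{|C_k|}{1+D_k}\le q'\max_{k-m<j<k}p_j,\qquad p_k\le q'\max_{k-m<j<k}p_j+O(\varepsilon).$$

It follows that $p_k$ and $C_k$ are $O(\sigma^{k-k_0}+\varepsilon)$ for some $\sigma\in(0,1)$. Now (3.4) follows from (3.5), the initial phases being covered by (3.3).

*Step 5. Conclusion.* If $f$ is quadratic we may take $k_0=m$ and $\varepsilon=0$. An exceptional iteration then ends at the solution, and since $\|z_k\|$ never increases, (3.4) gives (c).

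In general let $\varepsilon>0$ be small, and put $J=\lceil K_1\sqrt{\log(1/\varepsilon)}\,\rceil$, where $K_1$ is a large constant. We claim that

$$\|z_{k_0+J}\|\le4\varepsilon\|z_{k_0}\|. \tag{3.8}$$

If one of the $J$ iterations is exceptional, this follows from (3.3). If none is, we note that $\varepsilon\le\sigma^J$, so that by (3.4) the error is multiplied by at most $(2K)^J\sigma^{J(J-1)/2}\le\varepsilon$.

For fixed $\varepsilon>0$, (3.2) holds for all large $k_0$. Hence $\limsup\|z_k\|^{1/k}\le(4\varepsilon)^{1/J}$, and letting $\varepsilon\to0$ we obtain (a).

For (b), let $\eta(t)=O(t^\nu)$ and $E_k=-\log\|z_k\|$; we may assume that the run does not terminate. For large $k$, (3.2) holds with $k_0=k+m$ and $\varepsilon=\|z_k\|^{\nu/3}$. By (3.8) and (3.3) there is therefore an increasing sequence of indices $k_i$ with

$$E_{k_{i+1}}\ge(1+\nu/4)E_{k_i},\qquad k_{i+1}-k_i=O\big(\sqrt{E_{k_i}}\big).$$

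Summing a geometric series gives $k_{i+1}=O(\sqrt{E_{k_i}})$. Since $E_k\ge E_{k_i}-\log2$ for $k_i\le k\le k_{i+1}$, this proves (b). □

The first inequality in (3.1) served only to rule out rejected steps. If the unit step is known to be taken from some iteration on, (a) and (b) require only $q<1$. For $m=3$ we have $\omega=(3-\sqrt5)/2$, and this allows $\kappa\le18$.

The theorem also applies, with $H_0=I$, to a problem in $n$ variables if $x_0$ lies in a plane to which the gradient is tangent at all its points. Quadratics with two distinct eigenvalues are of this kind. So is the extended Rosenbrock function with its standard starting point, which Liu and Nocedal solve with $n=10000$. There $\kappa\approx2508$, so that in exact arithmetic a run with $m=15$ that converges to the minimizer has error $O(e^{-bk^2})$.

## 4. Lower Bounds

In this section $H_0=I$ and $f(x)=\frac12x^TAx$, where $A=\mathrm{diag}(\mu,L)$ satisfies

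$$\mu<1<L,\qquad 1.6\le\frac1\mu+\frac1L<2. \tag{4.1}$$

Any strictly convex quadratic of two variables with $\kappa>1$ can be brought to this form by a rigid motion and multiplication by a constant.

Choose $\phi_*\in(0,\pi/2)$ so that $u(\phi_*)^TA^{-1}u(\phi_*)=1$. Since $u(\phi)^TA^{-1}u(\phi)=\lambda(\phi+\pi/2)/(\mu L)$, we have

$$\ell:=\frac{\lambda(\phi_*+\pi/2)}{\lambda(\phi_*)}=\Big(\frac1\mu+\frac1L-1\Big)^{-1}\in(1,5/3],\qquad \lambda'(\phi_*)=-\lambda'(\phi_*+\pi/2)>0. \tag{4.2}$$

We start from any nonzero multiple of

$$x_0=-A^{-3/2}u(\phi_*+\tau),\qquad -\tau_0<\tau<0. \tag{4.3}$$

These points form an open cone. On it the first unit step nearly minimizes $f$ along $d_0$.

**Theorem 4.1** *Let $A$ satisfy (4.1) and let $m\ge1$. There is a $\tau_0>0$ such that Algorithm 2.1, with $H_0=I$ and the starting points (4.3), behaves as follows.*

*(a) If $m\equiv3\pmod4$, then $\|z_{k+1}\|\le K2^{-k}\|z_k\|$ for all $k$, with $K$ independent of $\tau$. For $m=3$ the run does not terminate, and $\|z_k\|=e^{-\Theta(k^2)}$.*

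*(b) If $m$ is even and $m\ge4$, the run does not terminate, it converges Q-superlinearly, and $\|z_k\|=e^{-\Theta(k\log k)}$.*

*(c) If $m\not\equiv3\pmod4$, $N$ is sufficiently large and $\tau=-N^{-3}$, then*

$$\|z_N\|\ge N^{-(3m+16)N}\|z_0\|.$$

*The unit step is accepted at every iteration in (a) and (b), and at the first $N$ iterations in (c).*

**Proof:** The iteration is homogeneous in $x_0$, so we may assume (4.3). We write $X\asymp Y$ if $X/Y$ lies between two positive constants. Unless stated otherwise, constants depend only on $A$ and $m$. We first fix a small $\delta>0$, and then take $\tau_0$ much smaller than $\delta$.

*The first two steps.* We have $z_0=-A^{-1}u_0$ and $\tilde H_0=A$, with $\phi_0=\phi_*+\tau$. The exact steplength is $u_0^TA^{-1}u_0=1+O(\tau)$, so the unit step is accepted, and $z_1=\xi u_0+\zeta v_0$ with

$$\zeta=-v_0^TA^{-1}u_0,\qquad |\zeta|\asymp1,\qquad \xi=1-u_0^TA^{-1}u_0=2\tau\zeta+O(\tau^2).$$

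Next $D_1=\ell+O(\tau)$. By Lemma 2.1 the second unit step is accepted, and

$$\|z_2\|=|C_1\zeta|\asymp\|z_0\|,\qquad \cot\theta_1=\frac{\xi}{D_1\zeta}=\frac{2\tau}{\ell}+O(\tau^2).$$

*Estimates for aligned runs.* We call the run *aligned* up to $k-1$ if $\phi_j$ is within $\delta$ of $\phi_*+\lceil j/2\rceil\pi/2$ for all $j<k$. This holds for $k=2$. Suppose that it holds for some $k\ge2$, and that $z_k\neq0$.

For $j\le k$, $W_j$ is within $O(\delta)$ of $0$ or $1$, and $\ell_j$ is within $O(\delta)$ of $1$, $\ell$ or $1/\ell$. By (4.2), $|C_j|<0.9$, so all steps up to and including step $k$ are unit steps. Define

$$T_j=\tan\theta_j\quad(j\text{ even}),\qquad T_j=\cot\theta_j\quad(j\text{ odd}).$$

Lemma 2.1(iii) gives $\tan\theta_k\tan\theta_{k-1}=D_k$, that is,

$$T_k=D_kT_{k-1}\quad(k\text{ even}),\qquad T_k=T_{k-1}/D_k\quad(k\text{ odd}). \tag{4.4}$$

Thus the $T_j$ are negative and $O(\delta)$, and by (2.4) those with nearby indices are comparable. We have $c_j\asymp|T_j|$ for odd $j$, $c_j=1-O(T_j^2)$ for even $j$, and $w_j\asymp|T_j|$.

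The vectors $u_{k-1}$ and $u_{k-h}$ are nearly parallel or nearly orthogonal. In the first case $|1-\ell_k|\asymp1$, because $\ell\ne1$. In the second case $|1-\ell_k|\asymp\chi_k$, because $\lambda'$ does not vanish at $\phi_*$ or at $\phi_*+\pi/2$. In both cases

$$|C_k|\asymp W_k\chi_k. \tag{4.5}$$

If $m\ge3$, the product $W_k$ contains a factor with odd index, so that

$$C_k=O(T_k^2),\qquad p_k=O(|T_k|^3)\qquad(m\ge3). \tag{4.6}$$

Since $\phi_j-\phi_{j-2}=\pi/2\pm\arcsin p_j$, the run remains aligned up to $k$ provided that $p_2+\cdots+p_k=O(|\tau|)$.

We now show that

$$\|z_{k+1}\|\ge b\,|T_k|^{m+5}\|z_k\|\qquad\text{if } m\not\equiv3\pmod4, \tag{4.7}$$

for a constant $b>0$. At most $m/2$ indices in $W_k$ are odd. By (2.7) and (4.5) it is therefore enough to bound $\chi_k$ below by a multiple of $T_k^4$. There are three cases.

- If $h\equiv1\pmod4$, alignment gives $\chi_k\asymp1$.
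- If $h$ is even, then $\phi_{k-1}-\phi_{k-h}$ differs from $\theta_{k-1}$ by a multiple of $\pi/2$ plus $O(|T_k|^3)$. This is trivial for $h=2$, and follows from (4.6) otherwise. The distance from $\theta_{k-1}$ to the nearest multiple of $\pi/2$ is of order $|T_k|$, so $\chi_k$ is at least of this order.
- If $h\equiv3\pmod4$, then $k=h<m$ and $|T_k|\asymp|\tau|$. We use (2.10) with $k$ in place of $m$. Since $W_2=c_1^2$ and $\chi_2=c_1$, we have $p_2\asymp\tau^4$. For $4\le j<k$ the product $W_j$ contains $c_1^2c_3^2$, so $p_j=O(|\tau|^5)$. Hence $\chi_k\asymp\tau^4$.

*Proof of (a).* By (4.6), $|C_k|\le K_0\tau^22^{-k}$ for $2\le k\le m$ and some $K_0$. For $k>m$, (4.5), (2.9) and (2.6) give

$$|C_k|=O(\delta^3)\max_{k-m<j<k}|C_j|.$$

For small $\delta$ the bound on $|C_k|$ therefore persists. Then $\sum p_j=O(\tau^2)$, and by induction the run is aligned for as long as it continues. The first assertion follows from (2.7).

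By (4.4) we also have $|T_k|\asymp|\tau|$ for all $k$. If $m=3$ and $k\ge3$, then $W_k=w_{k-1}^2$ and $\chi_k=p_{k-1}=|C_{k-1}|w_{k-1}$. Thus

$$|C_k|\asymp|\tau|^3|C_{k-1}|,\qquad |C_2|\asymp|\tau|^3,$$

and (2.7) gives the second assertion.

*Proof of (b).* By (4.4) and (4.6), on any range of indices of bounded length all $T_j$ equal $T(1+O(T^2))$, where $T$ is any one of them. Let $j>m$. If $j$ is even, $W_j$ has $m/2$ odd indices, and so $D_j=1+O(T^m)$. If $j$ is odd,

$$W_j=T^{m-2}(1+O(T^2)),\qquad \phi_{j-1}-\phi_{j-m}=T+(m-2)\frac\pi4+O(|T|^3).$$

Suppose that $m\equiv2\pmod4$ and $j$ is odd. Then one of $\ell_j,\ell_{j+2}$ is $\ell+O(\delta)$ and the other is $1/\ell+O(\delta)$, so

$$D_jD_{j+2}=1+\big(\ell+1/\ell-2+O(\delta)\big)|T|^{m-2}.$$

Suppose instead that $m\equiv0\pmod4$ and $j$ is odd. Then $\ell_j=1-T\lambda'(\phi_{j-1})/\lambda(\phi_{j-1})+O(T^2)$. Since $T<0$, (4.2) gives

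$$D_jD_{j+2}=1+\Big(\frac{\lambda'(\phi_*)}{\lambda(\phi_*)}\big(1-1/\ell\big)+O(\delta)\Big)|T|^{m-1}.$$

In both cases the leading coefficient is positive. Let $a=m-2$ in the first case and $a=m-1$ in the second. For $k>m+4$ we obtain from (4.4) and (2.6)

$$|T_{k-4}|-|T_k|\asymp|T_k|^{a+1},\qquad p_k=O(|T_k|^{a+1}). \tag{4.8}$$

The sum of the $p_j$ is thus bounded by a telescoping sum, and is $O(|\tau|)$. By induction the run is aligned for all $k$, and by (4.7) it does not terminate.

The first relation in (4.8) gives $|T_k|^{-a}-|T_{k-4}|^{-a}\asymp1$, so that $|T_k|\asymp k^{-1/a}$ for large $k$. By (2.7), (4.6) and (4.7), the ratio $\|z_{k+1}\|/\|z_k\|$ eventually lies between two negative powers of $k$. This proves (b).

*Proof of (c).* We show by induction that

$$(2\kappa^3)^{-1}\le T_k/T_1\le2\kappa^3\qquad(1\le k\le N). \tag{4.9}$$

If this holds up to $k-1$, the run is aligned up to $k-1$ with deviations $O(N|\tau|)=O(N^{-2})$. We claim that $D_jD_{j+2}=1+O(N^{-2})$ for $2\le j\le k-2$.

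For $m\ge4$ this follows from (4.6). For $m=2$ and even $j$ it holds because $W_j$ and $W_{j+2}$ are $O(\tau^2)$. For $m=2$ and odd $j$, and for $m=1$, both $W_j$ and $W_{j+2}$ are $1-O(\tau^2)$, while $\ell_j$ and $\ell_{j+2}$ are within $O(N^{-2})$ of $\ell$ and $1/\ell$ in some order. This proves the claim.

By (4.4), $T_j=T_{j-4}(1+O(N^{-2}))$ for $5\le j\le k$. Hence $T_k$ is $1+O(1/N)$ times one of $T_1,\dots,T_4$, and (4.9) follows from (2.4).

Finally we multiply the inequalities (4.7) for $2\le k<N$, with $|T_k|\asymp N^{-3}$, and obtain (c). □

These lower bounds hold for any number $n\ge2$ of variables, since we can add variables that start at their optimal values.

### 4.1. Other Scalings

The same construction shows that the uniform bound of Theorem 3.1(c) depends on the scaling M3. Take $A=\mathrm{diag}(0.9,\,1.5)$, which satisfies (4.1), and also (3.1) for every $m\equiv3\pmod4$. Here $\lambda(\phi_*)=1.05$ and $\lambda(\phi_*+\pi/2)=1.35$.

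Let us replace $\gamma_k$ by $1$ (no scaling), or by the other usual choice $\|s_k\|^2/y_k^Ts_k=u_k^TA^{-1}u_k$, which on an aligned run is near $1$ or $7/9$. Lemma 2.1 remains valid with $\ell_k=\gamma_{k-1}\lambda(\phi_{k-h}+\pi/2)$. This number is now near $1.05$, $1.35$ or $49/60$. Therefore the unit step is accepted, (4.4) and (4.6) hold, and $|C_k|\asymp W_k$. This gives (4.7) with no restriction on the residue of $m$, and (4.9) follows from (4.6) as before. With either of these scalings, the lower bound of Theorem 4.1(c) holds for every $m\ge3$.

## 5. Final Remarks

In two variables R-linear convergence is not the best that the standard L-BFGS method can achieve. With $m\equiv3\pmod4$, a Hölder continuous Hessian and a condition number satisfying (3.1), the number of correct digits grows at least like $k^2$. With any other memory the number of digits that can be guaranteed on our quadratics is $O(k\log k)$, within a logarithmic factor of linear convergence. The rate is therefore not monotone in the amount of storage.

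Several questions remain open. We do not know whether a bound on $\kappa$ is needed for the result from all starting points; Theorem 4.1(a) dispenses with it only for the quadratics (4.1) and an open set of starting points. We have shown that the order $k^2$ is exact only for $m=3$. For $m\equiv1\pmod4$, which includes the common choice $m=5$, we have not decided between linear and slow superlinear convergence. Finally, our upper bounds use the fact that in the plane each direction has only one conjugate direction, and they say nothing about runs whose steps span three or more dimensions.

## References

J. Barzilai and J.M. Borwein, "Two-point step size gradient methods," *IMA Journal of Numerical Analysis* 8 (1988) 141-148.

A.S. Berahas, F.E. Curtis and B. Zhou, "Limited-memory BFGS with displacement aggregation," *Mathematical Programming* 194 (2022) 121-157.

Z. Gao, A. Mokhtari and A. Koppel, "Limited-memory greedy quasi-Newton method with non-asymptotic superlinear convergence rate," arXiv:2306.15444 (2023).

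T.G. Kolda, D.P. O'Leary and L. Nazareth, "BFGS with update skipping and varying memory," *SIAM Journal on Optimization* 8 (1998) 1060-1083.

D. Li, X. Jiang and M. Hong, "Barzilai-Borwein fails superlinear convergence on an open set of quadratics for every dimension $n\ge4$," arXiv:2607.21579 (2026).

D.C. Liu and J. Nocedal, "On the limited memory BFGS method for large scale optimization," *Mathematical Programming* 45 (1989) 503-528.

J. Nocedal, "Updating quasi-Newton matrices with limited storage," *Mathematics of Computation* 35 (1980) 773-782.

J. Nocedal and Y. Yuan, "Analysis of a self-scaling quasi-Newton method," *Mathematical Programming* 61 (1993) 19-37.

M.J.D. Powell, "How bad are the BFGS and DFP methods when the objective function is quadratic?," *Mathematical Programming* 34 (1986) 34-47.
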